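\documentclass[12pt,a4paper,leqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{break}{}{}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\lv}{\underline{v}}
\newcommand{\hv}{\bar{v}}
\newcommand{\Ro}{R^{\mathrm{obs}}}
\newcommand{\Rp}{R^{\mathrm{priv}}}

\title{On the Necessity of Regularity \\ in Sequential Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\citet[hereafter ES]{ES07} prove that, under three regularity assumptions, a seller loses nothing by being unable to observe what buyers learn after contracting. \citet[hereafter BP]{BP24} find that these assumptions are restrictive: if supports are common and signals are measured as expected valuations, they permit only additive noise. We show that ES's \emph{conclusion} is just as restrictive, once it is required for every signal distribution with an increasing hazard rate. We study one agent with smooth, stochastically ordered valuation distributions, and we allow random mechanisms and shifting supports. First, we characterize when the conclusion, so required, holds at all seller costs above a given floor. It holds at all real costs exactly when ES's assumptions on the valuation distributions hold. Second, it fails at every cost below a common finite lower endpoint of the supports. Third, if signals are expected valuations, it holds at all real costs exactly when the noise is additive. We close with a converse for a single signal distribution, which assumes full support and deterministic mechanisms.

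We use BP's notation where possible. The agent's type $v$ lies in a compact interval $T=[\lv,\hv]$. A \emph{prior} is a distribution $F$ on $T$ whose density $f$ is continuous on $T$ and positive in the interior. Given $v$, the valuation $V$ has distribution $H_v$ and finite mean $\mu(v)$. Following ES, write $V=u(v,s)$, where $u(v,\cdot)$ is the quantile function of $H_v$ and the \emph{shock} $s$ is uniform on $(0,1)$ and independent of $v$. Throughout, we assume that $u$ is continuously differentiable on $T\times(0,1)$, that its partial derivatives $u_1$ and $u_2$ are strictly positive, and that $\int_0^1u_1(v,s)\de s$ is finite and continuous in $v$.\footnote{BP's standing assumptions imply ours when the density $h_v(V)$ and the derivative $\partial H_v(V)/\partial v$ are jointly continuous, by the implicit function theorem and dominated convergence. BP require a common support. On shifting supports in ES's model, see \citet{LLL20}.} On the set $D=\{(v,u(v,s)):v\in T,\ 0<s<1\}$, define
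\[
\gamma(v,V)=u_1(v,H_v(V))=-\frac{\partial H_v(V)/\partial v}{h_v(V)}.
\]
For interior types, let $r(v)=(1-F(v))/f(v)$. The virtual value is $\psi(v,V)=V-r(v)\gamma(v,V)$. ES's regularity assumptions read as follows.

\begin{enumerate}[label=A\arabic*.,start=0]
\item $r$ is weakly decreasing.
\item $\gamma(v,V)$ is weakly decreasing in $V$ on $D$.
\item $\gamma(v,V)$ is weakly decreasing in $v$ on $D$.
\end{enumerate}

The seller has one good, which costs her $c\in\R$ to supply.\footnote{The cost may also be read as the known valuation of a rival bidder. Lowering it is equivalent to adding a constant to every valuation, which does not affect A0--A2.} Both parties are risk neutral. The agent knows only $v$ when he contracts, and his outside option is zero. We compare two problems.

In the first, the agent learns the shock privately. A \emph{private mechanism} specifies a probability of sale $q(w,V)$ and a payment $t(w,V)$, as Borel functions of the reported type $w\in T$ and the reported valuation $V\in\R$. After each $w$, it must be optimal to report $V$ truthfully.\footnote{This is the usual revelation principle. The first report leaves the agent with a menu of probabilities and payments, over which his preferences depend only on $V$. Valuations outside the support can be assigned a best element of the closure of this menu.} With $\Phi_w(V)=Vq(w,V)-t(w,V)$, we also require
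\[
U(v):=\E[\Phi_v(V)\mid v]\ge\max\{0,\E[\Phi_w(V)\mid v]\}\qquad\text{for all }v,w\in T.
\]
In the second problem, which is ES's benchmark, the shock is observed after the agent reports his type. An \emph{observable mechanism} makes the probability of sale and the payment depend on the report and the true shock, subject to participation and truthful reporting of $v$. Let $\Rp(F,c)$ and $\Ro(F,c)$ be the suprema of expected profit in the two problems. Always $\Rp\le\Ro$. Say that \emph{irrelevance holds at $(F,c)$} if
\[
\Rp(F,c)=\Ro(F,c).
\]

ES derive irrelevance from A0--A2, and BP point out that it can hold without these assumptions. To see how far they can be relaxed, consider the following condition, which applies A1 and A2 to the logarithm of the gains from trade.

\begin{enumerate}[leftmargin=3.5em]
\item[L($c$).] $\gamma(v,V)/(V-c)$ is weakly decreasing in $v$ and in $V$ on the set $D_c=\{(v,V)\in D:V>c\}$.
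\end{enumerate}

\begin{prop}[Exact regularity]\label{p:exact}
Let $c_0\in\R$. Irrelevance holds for every prior satisfying A0 and every cost $c\ge c_0$ if and only if L($c_0$) holds. It holds for every prior satisfying A0 and every real cost if and only if A1 and A2 hold.
\end{prop}

Sufficiency follows from the standard argument of \citet{CL00} and ES. Our contribution is necessity. For this it is not enough to show that pointwise maximization of virtual surplus violates incentive compatibility, because the observable problem has incentive constraints too. The two problems can fall short of the pointwise maximum by the same amount.\footnote{Let $c=0$ and $V=g(v)\varepsilon$, with $g$ positive and increasing and $\varepsilon>0$ independent of $v$. An allocation $x$ matters only through the number $\E[\varepsilon x]$, so an upfront posted price solves both problems, whatever $F$ and $g$ may be. Thus irrelevance at the single cost $c_0$ does not imply L($c_0$).} Moreover, optimal private mechanisms can be random outside the regular case \citep{LS25}. Our proof compares the two problems without solving either.

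The closest result that we know is due to \citet{KS15}. They show that with \emph{discrete} types the agent earns rents on the shock, because he can coordinate his two lies. We borrow this idea. With a continuum of types, deterring coordinated lies leaves only second-order slack in the observable problem, and it need not leave any against contracts that ignore the shock. The main step is to turn this slack into profit.\footnote{\citet{ES17} prove a general irrelevance theorem for each fixed implementable allocation rule, whereas we compare optimized profits. \citet{BL19} study the failure of the first-order approach in dynamic contracting.}

Proposition~\ref{p:exact} also shows that some restriction on the prior is unavoidable. As BP note, relabeling types by a map $\phi$ divides $\gamma$ by $\phi'$. A suitable relabeling therefore violates A2, while leaving both profits unchanged. So for \emph{every} family $(H_v)$ satisfying our standing assumptions, irrelevance fails at some prior and some cost.

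We turn to bounded supports. BP's Proposition~2 says that A1 and A2 cannot hold together on a common support that is bounded below. In fact A1 fails by itself, and so does ES's conclusion.

\begin{prop}[Failure with a common lower endpoint]\label{p:bounded}
Suppose that the valuation supports of two distinct types have the same finite lower endpoint $\underline V$. Then A1 fails. Moreover, for every $c<\underline V$, there is a prior $F$ satisfying A0 such that $\Rp(F,c)<\Ro(F,c)$.
\end{prop}

The inequality $c<\underline V$ is sharp. Take BP's example $H_v(V)=V^v$ on $(0,1)$, with $\lv>0$. Here $\gamma(v,V)/V=-(\log V)/v$, so L($0$) holds. Irrelevance thus holds for all priors satisfying A0 and all $c\ge0$, even though $\psi$ is always decreasing in $V$ near zero. If any positive constant is added to the valuations, irrelevance fails at zero cost for some prior satisfying A0.

Our main result strengthens BP's Proposition~3, which obtains additive noise from A1, A2, a common support, and the normalization $\mu(v)=v$. We replace A1 and A2 by ES's conclusion, drop the common support, and weaken the normalization to one inequality.

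\begin{prop}[Irrelevance implies translation]\label{p:translation}
Suppose that $\mu'(\hv)\ge\mu'(\lv)$, as is the case if $\E[V\mid v]=v$ for all $v$. The following are equivalent.
\begin{enumerate}[(i)]
\item Irrelevance holds for every prior satisfying A0 and every real cost.
\item A1 and A2 hold.
\item $V=\beta v+\varepsilon$ for a constant $\beta>0$ and a random variable $\varepsilon$ independent of $v$.
\end{enumerate}
In (iii), if $\E[V\mid v]=v$ for all $v$, then $\beta=1$ and $\E[\varepsilon]=0$. If the support is common, then it is $\R$.
\end{prop}

Under the normalization, then, no weaker assumption on the valuation distributions can replace A1 and A2 in an irrelevance theorem that covers all priors satisfying A0 and all costs. Shifting supports add only the possibility that the additive noise is bounded above or below. Costs must be unbounded below in (i). For any $c_0<\lv$, the model $V=c_0+(v-c_0)\varepsilon$, with $\varepsilon$ standard exponential, is normalized and satisfies L($c_0$).

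Finally, fix the prior. BP remark that a weakly increasing virtual value suffices for ES's results. With one agent, ES's mechanism is a menu of options, so it is \emph{deterministic}: $q$ takes values in $\{0,1\}$. For this form of the conclusion, BP's condition is also necessary.

\begin{prop}[Necessity of monotone virtual values]\label{p:fixed}
Suppose that every $H_v$ has support $\R$, and fix any prior $F$. The virtual value $\psi$ is weakly increasing in $v$ and $V$ if and only if, for every real cost $c$, some deterministic private mechanism earns $\Ro(F,c)$.
\end{prop}

We do not know whether the word ``deterministic'' can be removed from Proposition~\ref{p:fixed}. The first three propositions have no such restriction.

\appendix
\section{Proofs}

\subsection{Preliminaries}

The set $D$ is relatively open in $T\times\R$, and $\gamma$ is continuous on it. Its sections in each variable are intervals, because both endpoints of the support of $H_v$ are weakly increasing in $v$. By Tonelli's theorem, $\mu'(v)=\int_0^1u_1(v,s)\de s$. Let $M=\max_T\mu'$. By Scheff\'e's lemma, $v\mapsto u_1(v,\cdot)$ is continuous into $L^1(0,1)$.

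Let $X$ be the set of measurable functions $x\colon(0,1)\to[0,1]$, with the weak$^*$ topology of $L^\infty$. It is compact and metrizable. Given $c$, define
\[
S(v,x)=\int_0^1(u(v,s)-c)x(s)\de s,\qquad S_1(v,x)=\int_0^1u_1(v,s)x(s)\de s.
\]
Both functions are continuous on $T\times X$, and $S_1=\partial S/\partial v\in[0,M]$.

\paragraph{Observable mechanisms.} A \emph{contract} is a pair $(x,\pi)\in X\times\R$, where $\pi$ is the expected payment minus $c\int x$. It gives type $v$ the payoff $S(v,x)-\pi$, and it gives the seller the profit $\pi$ whichever type takes it. An observable mechanism is a Borel map $v\mapsto(x_v,\pi_v)$ such that
\[
U(v):=S(v,x_v)-\pi_v\ge\max\{0,S(v,x_w)-\pi_w\}\qquad\text{for all }v,w\in T.
\]
Any \emph{menu} of contracts with bounded profits generates such a mechanism. Add the null contract $(0,0)$, take the closure, and give each type a best contract, breaking ties in the seller's favor. A Borel selection exists by the measurable maximum theorem \citep[Theorem 18.19]{AB06}.

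The incentive constraints give
\[
S(v,x_w)-S(w,x_w)\le U(v)-U(w)\le S(v,x_v)-S(w,x_v).
\]
Hence $U$ is weakly increasing and $M$-Lipschitz, with $U'(v)=S_1(v,x_v)$ almost everywhere. Suppose that $F$ is supported on $[a,b]\subseteq T$ and has a positive density on $(a,b)$. Integration by parts gives
\begin{equation}\label{e:env}
\int\pi_v\de F=\int J(v,x_v)\de F-U(a),\qquad J(v,x):=S(v,x)-r(v)S_1(v,x).
\end{equation}
Let $J^*(v)=\max_{x\in X}J(v,x)$ and $R^*=\int J^*\de F=\E[(\psi-c)_+]$. Then $\Ro\le R^*$.

\paragraph{Private mechanisms.} In a private mechanism, $\Phi_w$ is convex with subgradient $q(w,\cdot)$, which is therefore weakly increasing. Put $x_w(s)=q(w,u(w,s))$ and $\pi_w=S(w,x_w)-U(w)$. Then $\pi_w$ is the profit from type $w$. The constraint $U(v)\ge\E[\Phi_w(V)\mid v]$ can be written as
\begin{equation}\label{e:slack}
U(v)-[S(v,x_w)-\pi_w]\ge\int_0^1\int_{u(w,s)}^{u(v,s)}[q(w,V)-x_w(s)]\de V\de s.
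\end{equation}
The inner integral is nonnegative for either order of its limits. So $(x_w,\pi_w)$ is an observable mechanism, \eqref{e:env} applies, and $\Rp\le\Ro$. Adding the two private incentive constraints between $v<w$ and applying Fubini's theorem gives
\begin{equation}\label{e:cycle}
\int_{\R}[q(w,V)-q(v,V)]\,[H_v(V)-H_w(V)]\de V\ge0.
\end{equation}

The first lemma is the standard implementation argument.

\begin{lem}\label{l:threshold}
Fix a prior and a cost $c$.
\begin{enumerate}[(i)]
\item If $p\colon T\to[c,\infty]$ is weakly decreasing, then $q(v,V)=\one\{V>p(v)\}$ is the allocation of a private mechanism with $U(\lv)=0$.
\item If $A=\{\psi>c\}$ is an upper set of $\{(v,V)\in D:\lv<v<\hv\}$ in the product order, then a deterministic private mechanism earns $R^*$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), let $U(v)=\int_{\lv}^vS_1(\tau,x_\tau)\de\tau$. After report $w$, offer the good at price $p(w)$, and charge the upfront fee that leaves type $w$ with $U(w)$. By reporting $w$, type $v$ gets
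\[
U(w)+\int_w^v\int_0^1u_1(\tau,s)\,q(w,u(\tau,s))\de s\de\tau.
\]
This is at most $U(v)$ because $q$ is weakly increasing in the type.

For (ii), apply (i) to $p(v)=\inf\{V:(w,V)\in A\text{ for some }w\le v\}$. We have $p\ge c$ since $\psi\le V$. For interior $v$, a point $(v,V)\in D$ is in $A$ if $V>p(v)$ and outside $A$ if $V<p(v)$. By \eqref{e:env}, profit is $R^*$.
\end{proof}

We will concentrate the type distribution on short intervals. For $a<m<b$ in $T$ and $\rho>0$, the \emph{test distribution} with parameters $(a,m,b,\rho)$ is given on $[a,b]$ by
\[
1-F(v)=\exp\Bigl(-\int_a^v\frac{\de\tau}{r(\tau)}\Bigr),\qquad r(v)=\rho\min\Bigl\{1,\frac{b-v}{b-m}\Bigr\}.
\]
Mechanisms are still defined on all of $T$.

\begin{lem}\label{l:test}
If irrelevance holds at cost $c$ for every prior satisfying A0, then it holds at cost $c$ for every test distribution.
\end{lem}

\begin{proof}
Set $1/r=1/\rho$ to the left of $a$ and $1/r=\infty$ on $[b,\hv]$. The hazard rate
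\[
\lambda_n(v)=\frac1{n(\hv-v)^2}+\min\{n(v-a)_+,1/r(v)\}
\]
is positive, continuous, and increasing on $[\lv,\hv)$. Its density $f_n(v)=\lambda_n(v)\exp(-\int_{\lv}^v\lambda_n)$ integrates to one and tends to zero at $\hv$, so it defines a prior satisfying A0. On $(a,b)$ we have $f_n\to f$ pointwise, so $f_n\to f$ in $L^1(T)$ by Scheff\'e's lemma. In either problem we may raise all payments until $U(\lv)=0$. Then $|\pi_v|$ is bounded uniformly over types and mechanisms. Hence $\Rp$ and $\Ro$ are both continuous in the density with respect to the $L^1$ norm.
\end{proof}

\subsection{Monotonicity in the valuation}

\begin{lem}\label{l:V}
If irrelevance holds at cost $c$ for every prior satisfying A0, then $\gamma(v,V)/(V-c)$ is weakly decreasing in $V$ on $D_c$.
\end{lem}

\begin{proof}
Suppose not. By continuity, there are a type $a<\hv$, points $(a,V),(a,V')\in D_c$ with $V<V'$, and $\rho>0$ such that
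\[
\frac{\gamma(a,V)}{V-c}<\frac1\rho<\frac{\gamma(a,V')}{V'-c}.
\]
Then $g(s)=u(a,s)-\rho u_1(a,s)-c$ is positive on an interval $I$ and negative on an interval $I'$ to the right of $I$. For small $\delta>0$, take the test distribution with parameters $(a,m,b,\rho)$, where $m=a+\delta$ and $b=m+\delta^2$. Then $F(m)=\delta/\rho+o(\delta)$ and $J(a,x)=\int gx$. If $x$ is weakly increasing, there is $k\in[0,1]$ with $x\le k$ on $I$ and $x\ge k$ on $I'$. Thus
\[
J^*(a)-J(a,x)\ge(1-k)\int_Ig+k\int_{I'}|g|\ge\omega:=\min\Bigl\{\int_Ig,\int_{I'}|g|\Bigr\}>0.
\]

Let $e=\one\{u(m,\cdot)>c\}$. For $v\in[a,m]$ we have $J(v,x)=J(a,x)+o(1)$, uniformly in $v$ and $x$. For $v\in[m,b]$ we have $J(v,x)\le S(m,e)+M\delta^2$. In a private mechanism each $x_v$ is weakly increasing, so \eqref{e:env} gives
\[
\Rp\le F(m)[J^*(a)-\omega]+(1-F(m))S(m,e)+o(\delta).
\]

Now let $x^*=\one\{g>0\}$, and offer the observable menu consisting of
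\[
\bigl(x^*,\,S(a,x^*)\bigr)\qquad\text{and}\qquad\bigl(e,\,S(m,e)-S(m,x^*)+S(a,x^*)\bigr).
\]
Type $a$ gets zero from the first contract, and type $m$ is indifferent between the two. Since $x^*\le e$, the first is optimal on $[a,m]$ and the second on $[m,b]$. Therefore
\begin{align*}
\Ro&\ge F(m)S(a,x^*)+(1-F(m))[S(m,e)-\delta S_1(a,x^*)]+o(\delta)\\
&=F(m)J^*(a)+(1-F(m))S(m,e)+o(\delta).
\end{align*}
So $\Ro-\Rp\ge\omega\delta/\rho+o(\delta)$, which contradicts Lemma~\ref{l:test} for small $\delta$.
\end{proof}

\subsection{Improving a private mechanism}

We first bound the slack in \eqref{e:slack} for contracts that respond to the shock.

\begin{lem}\label{l:slack}
For every $s_0\in(0,1/2)$ and $d>0$, there is $\kappa>0$ with the following property. In any private mechanism, if $x_w(1-s_0)-x_w(s_0)\ge d$, then
\[
S(v,x_w)-\pi_w\le U(v)-\kappa(v-w)^2\qquad\text{for all }v\in T.
\]
\end{lem}

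\begin{proof}
On $T\times[s_0/2,1-s_0/2]$, let $\ell=\min u_1>0$ and $\ell'=\max u_2$. Choose $\omega>0$ with $\omega\ell'\le\ell/2$ and $\omega(\hv-\lv)\le s_0/2$. Put $\Delta=\omega|v-w|$.

If $v>w$ and $s\in[s_0-\Delta,1-s_0]$, then $u(w,s+\Delta)\le u(v,s)-\ell|v-w|/2$. So the inner integral in \eqref{e:slack} is at least
\[
\tfrac{\ell}{2}|v-w|\,[x_w(s+\Delta)-x_w(s)].
\]
If $v<w$ and $s\in[s_0,1-s_0+\Delta]$, then $u(w,s-\Delta)\ge u(v,s)+\ell|v-w|/2$, and the same bound holds with $x_w(s)-x_w(s-\Delta)$ in the bracket. In each case, the bracket integrates over the stated range to
\[
\int_{1-s_0}^{1-s_0+\Delta}x_w-\int_{s_0-\Delta}^{s_0}x_w\ge\Delta d.
\]
Take $\kappa=\ell\omega d/2$.
\end{proof}

Next we construct rules whose incentive violations are of the same order. Call a family $(y_v)_{v\in[a,b]}$ in $X$ a \emph{Lipschitz rule} if $\|y_v-y_w\|_\infty\le K|v-w|$ for some constant $K$. Put $Y(v)=\int_a^vS_1(\tau,y_\tau)\de\tau\ge0$ and $\pi^y_v=S(v,y_v)-Y(v)$. Then
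\begin{equation}\label{e:lip}
S(v,y_w)-\pi^y_w-Y(v)=\int_w^v[S_1(\tau,y_w)-S_1(\tau,y_\tau)]\de\tau\le MK(v-w)^2.
\end{equation}
If $F$ has support $[a,b]$, then $\int\pi^y_v\de F=\int J(v,y_v)\de F$, as in \eqref{e:env}.

On any compact interval where $r$ is continuous, and for any $\xi>0$, there is a Lipschitz rule with
\begin{equation}\label{e:approx}
J(v,y_v)\ge J^*(v)-\xi\qquad\text{for all }v.
\end{equation}
Indeed, take a finite grid so fine that $|J(v,x)-J(w,x)|\le\xi/2$ for all $x$ whenever $v$ and $w$ lie in the same cell. Choose a maximizer of $J$ at each grid point, and interpolate linearly.

The next lemma is the main step. It shows that, locally, the two problems can have the same value only if that value is $R^*$.

\begin{lem}\label{l:main}
For every $(v_0,V_0)\in D$, there is $\eta>0$ with the following property. Let $|c-V_0|\le\eta$, and let $F$ be a test distribution with $\rho\le\eta$ and $[a,b]\subseteq[v_0-\eta,v_0+\eta]$. If $\Rp(F,c)=\Ro(F,c)$, then $\Rp(F,c)=R^*(F,c)$.
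\end{lem}

\begin{proof}
Let $g=u(v_0,\cdot)-V_0$ and $\Lambda(x)=\int gx$. The unique maximizer of $\Lambda$ on $X$ is $e=\one\{g>0\}$. Let $W=\Lambda(e)$, and let $N=\max\{0,\int g\}$ be the maximum of $\Lambda$ over constant functions. Since $g$ takes both signs,
\[
\Gamma:=(W-N)/8>0.
\]
Fix $\theta\in(0,1)$ with $(1-\theta)W<\Gamma$. Fix $s_0\in(0,1/2)$ such that the integral of $|g|$ outside $[s_0,1-s_0]$ is at most $\Gamma$.

All types below lie in $[a,b]$. We write $o(1)$ for terms that vanish as $\eta\to0$, uniformly over the admissible $c$ and $F$ and over all types, allocations, rules, and mechanisms considered. Thus
\[
S(v,x)=\Lambda(x)+o(1),\qquad J(v,x)=\Lambda(x)+o(1),\qquad J^*(v)=W+o(1).
\]

\emph{Step 1: Two perturbations.} Let $\xi\in(0,\eta]$, and take a Lipschitz rule $y$ on $[a,b]$ satisfying \eqref{e:approx}, with constant $K$. Then $\Lambda(y_v)=W+o(1)$. Since $X$ is compact, $e$ is the unique maximizer of $\Lambda$, and $S_1$ is continuous, it follows that $S_1(v,y_v)=S_1(v_0,e)+o(1)$. Also $\pi^y_v=W+o(1)$.

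Consider as well the single contract $(z,\pi^z)$, where $z=\theta e$ and $\pi^z=S(a,z)=\theta W+o(1)$. It gives type $v$ the payoff $Z(v)=\theta\int_a^vS_1(\tau,e)\de\tau$. Because $\theta<1$ and $S_1(v_0,e)>0$, for small $\eta$ we have
\begin{equation}\label{e:z}
0\le Z(v)\le Y(v),\qquad0\le\pi^y_v-\pi^z\le\Gamma.
\end{equation}

\emph{Step 2: Sorting types by profit.} Take any private mechanism, and raise all payments by $U(a)$. This preserves \eqref{e:slack}, and now $0\le U\le2M\eta$ on $[a,b]$. The quantity
\[
\Pi=\int\pi_v\de F=\int J(v,x_v)\de F
\]
is at least the original profit. Let $G=\{v\in[a,b]:\pi_v\ge W-4\Gamma\}$ and $B=[a,b]\setminus G$.

For $v\in B$ and small $\eta$, we have $J(v,x_v)\le\pi_v+U(v)\le J^*(v)-2\Gamma$. Writing $F(B)$ for the probability of $B$, we get
\begin{equation}\label{e:B}
2\Gamma F(B)\le R^*-\Pi.
\end{equation}
For $w\in G$ and small $\eta$, we have $\Lambda(x_w)\ge\pi_w+o(1)\ge N+2\Gamma$. On the other hand, comparing the increasing function $x_w$ with the constant $x_w(s_0)$ gives
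\[
\Lambda(x_w)\le N+\Gamma+\|g\|_1\,[x_w(1-s_0)-x_w(s_0)].
\]
So Lemma~\ref{l:slack} applies to every $w\in G$, with $d=\Gamma/\|g\|_1$. Let $\kappa$ be the resulting constant. We now fix $\eta$ small enough for all the inequalities above. This choice does not depend on $\xi$ or on the mechanism.

\emph{Step 3: An observable menu.} Choose $\alpha\in(0,1)$ with $\alpha MK\le(1-\alpha)\kappa$. This choice does not depend on the mechanism. Offer the menu of contracts
\[
C_w=\begin{cases}(1-\alpha)(x_w,\pi_w)+\alpha(y_w,\pi^y_w)&\text{if }w\in G,\\ (1-\alpha)(x_w,\pi_w)+\alpha(z,\pi^z)&\text{if }w\in B.\end{cases}
\]
If $w\in G$, then type $v$ gets at most $(1-\alpha)U(v)+\alpha Y(v)$ from $C_w$, by Lemma~\ref{l:slack} and \eqref{e:lip}. If $w\in B$, he gets at most $(1-\alpha)U(v)+\alpha Z(v)$. Both bounds are nonnegative, hold with equality when $w=v$, and extend to limits of such contracts.

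Since $Z\le Y$, each type $v\in G$ finds $C_v$ optimal. He yields a profit of at least $(1-\alpha)\pi_v+\alpha\pi^y_v$. For a type $v\in B$, either $C_v$ is optimal, or some contract in the closure of $\{C_w:w\in G\}$ is. By \eqref{e:z}, every contract in that closure has profit at least $(1-\alpha)(W-4\Gamma)+\alpha\pi^z$, which exceeds the profit of $C_v$. In both cases, type $v$ yields at least
\[
(1-\alpha)\pi_v+\alpha\pi^z\ge(1-\alpha)\pi_v+\alpha(\pi^y_v-\Gamma).
\]
Integrating, and using \eqref{e:approx} and \eqref{e:B}, we obtain
\[
\Ro\ge(1-\alpha)\Pi+\alpha[R^*-\xi-\Gamma F(B)]\ge(1-\alpha)\Pi+\alpha\Bigl[\frac{R^*+\Pi}2-\xi\Bigr].
\]
The right side is increasing in $\Pi$. Taking the supremum over private mechanisms gives
\[
\Ro-\Rp\ge\alpha\Bigl[\frac{R^*-\Rp}2-\xi\Bigr].
\]
If $\Ro=\Rp$, then $R^*-\Rp\le2\xi$ for every $\xi\in(0,\eta]$. Hence $\Rp=R^*$.
\end{proof}

\subsection{Proof of Proposition 1}

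If $c\ge c_0$, then $(V-c_0)/(V-c)$ is positive and weakly decreasing for $V>c$. So L($c_0$) implies L($c$). Clearly, A1 and A2 imply L($c$) for every $c$. Conversely, if L($c$) holds for every $c$, then A2 holds, and A1 follows by letting $c\to-\infty$ in
\[
\gamma(v,V')\le\gamma(v,V)\,\frac{V'-c}{V-c}\qquad(V<V').
\]
It therefore suffices to prove the first equivalence.

\paragraph{Sufficiency.} Assume A0 and L($c$), and let $k=\gamma/(V-c)$ on $D_c$. Each point of $D_c$ has a rectangular neighborhood in $D_c$, on which $k$ is weakly decreasing in the product order. Hence $k$ is weakly decreasing along each curve $\tau\mapsto(\tau,u(\tau,s))$ in $D_c$.

Take any $(w,V')\le(v,V)$ in $D_c$. Follow the curve through $(w,V')$ until its first coordinate reaches $v$ or its second reaches $V$. Then raise the other coordinate. This shows that $k(v,V)\le k(w,V')$. Now $\psi(v,V)>c$ if and only if $V>c$ and $r(v)k(v,V)<1$. So $\{\psi>c\}$ is an upper set, and Lemma~\ref{l:threshold} gives $\Rp=\Ro=R^*$.

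\paragraph{Necessity.} Lemma~\ref{l:V} at cost $c_0$ gives the required monotonicity in $V$. For monotonicity in $v$, fix $(v_0,V_0)\in D_{c_0}$ with $v_0$ interior. Since the sections of $D$ are intervals and $\gamma$ is continuous, it is enough to show that $\gamma(\cdot,V_0)$ is weakly decreasing near $v_0$.

Take $\eta$ from Lemma~\ref{l:main}. Reduce it so that $V_0-\eta>c_0$ and $[a,b]\times\{V_0\}\subseteq D$, where $a=v_0-\eta$ and $b=v_0+\eta$. Suppose for a contradiction that
\[
\gamma(v_1,V_0)<\hat\gamma<\gamma(v_2,V_0)\qquad\text{for some }a<v_1<v_2<b\text{ and some }\hat\gamma.
\]
Let $\rho=\eta/(1+\hat\gamma)$ and $c=V_0-\rho\hat\gamma$. Take the test distribution with parameters $(a,m,b,\rho)$, where $v_2<m<b$. By Lemmas~\ref{l:test} and~\ref{l:main}, $\Rp=R^*$. By \eqref{e:env}, there are private mechanisms whose allocations $q_n$ satisfy
\begin{equation}\label{e:loss}
\E\bigl[(\psi-c)_+(1-q_n)+(c-\psi)_+\,q_n\bigr]\to0.
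\end{equation}

By construction, $\psi(v_1,V_0)>c>\psi(v_2,V_0)$. Choose disjoint compact intervals $T_1,T_2\subset(a,m)$ around $v_1,v_2$, and $\delta>0$, so that the rectangles $T_i\times[V_0-2\delta,V_0+2\delta]$ lie in $D$, with $\psi>c$ on the first and $\psi<c$ on the second. On these rectangles, $|\psi-c|$ and the joint density of $(v,V)$ are bounded away from zero. Since $q_n$ is weakly increasing in $V$, \eqref{e:loss} implies
\[
\int_{T_1}[1-q_n(v,V_0-\delta)]\de v+\int_{T_2}q_n(w,V_0+\delta)\de w\to0.
\]
So there are $v^n\in T_1$ and $w^n\in T_2$ with
\[
\zeta_n:=1-q_n(v^n,V_0-\delta)+q_n(w^n,V_0+\delta)\to0.
\]
Using monotonicity in $V$ again, for every real $V$ we have
\[
q_n(w^n,V)-q_n(v^n,V)\le\zeta_n-\one\{|V-V_0|\le\delta\}.
\]
Substituting into \eqref{e:cycle} gives
\[
\int_{V_0-\delta}^{V_0+\delta}[H_{\max T_1}(V)-H_{\min T_2}(V)]\de V\le\zeta_n\,[\mu(\hv)-\mu(\lv)].
\]
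The left side is a positive constant, and the right side tends to zero. This is a contradiction.

\subsection{Proof of Proposition 2}

Let $v<w$ be the two types, and fix $c<\underline V$. For each $s\in(0,1)$,
\[
\log\frac{u(w,s)-c}{u(v,s)-c}=\int_v^w\frac{\gamma(\tau,u(\tau,s))}{u(\tau,s)-c}\de\tau.
\]
The left side is positive and tends to zero as $s\downarrow0$, so it is not weakly decreasing in $s$. Hence $\gamma/(V-c)$ is not weakly decreasing in $V$ on $D_c$. It follows that A1 fails. By Lemma~\ref{l:V}, irrelevance fails at cost $c$ for some prior satisfying A0.

\subsection{Proof of Proposition 3}

Proposition~\ref{p:exact} shows that (i) and (ii) are equivalent. Under (iii), $\gamma$ is constant, so (ii) holds.

Assume (ii). Like BP, we use the mean to show that $\gamma$ is constant, but we work with quantiles so that the support may shift. Each point of $D$ has a rectangular neighborhood in $D$, so A1 and A2 imply that $u_1(v,s)=\gamma(v,u(v,s))$ is weakly decreasing in $v$. But
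\[
\int_0^1[u_1(\lv,s)-u_1(\hv,s)]\de s=\mu'(\lv)-\mu'(\hv)\le0.
\]
The integrand is continuous and nonnegative, so it vanishes. Thus $u_1(v,s)=\beta(s)$ for some positive function $\beta$, and $\gamma(v,V)=\beta(H_v(V))$.

By A1, $\beta$ is weakly decreasing. Fix $s$ and an interior type $v$, and let $V=u(v,s)$. Near $v$, the map $w\mapsto H_w(V)$ is continuous and strictly decreasing, and it takes the value $s$ at $v$. By A2, $\beta$ is weakly increasing near $s$. So $\beta$ is locally constant, and hence constant. This gives (iii), with $\varepsilon=u(\lv,s)-\beta\lv$.

If $\mu(v)=v$ for all $v$, taking expectations gives $\beta=1$ and $\E[\varepsilon]=0$. A common support is an interval that equals a nontrivial translate of itself, so it is $\R$.

\subsection{Proof of Proposition 4}

If $\psi$ is weakly increasing in both arguments, apply Lemma~\ref{l:threshold}(ii).

For the converse, fix $c$ and a deterministic private mechanism that earns $\Ro$. Each $q(v,\cdot)$ has a threshold $p(v)\in[-\infty,\infty]$. Under full support, $H_v>H_w$ everywhere when $v<w$, so \eqref{e:cycle} shows that $p$ is weakly decreasing. Since $\psi\le V$, replacing $p$ by $\max\{p,c\}$ does not lower virtual surplus. By Lemma~\ref{l:threshold}(i), we may assume that $p\ge c$ and $U(\lv)=0$.

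First we show that, almost surely, this mechanism sells only when $\psi\ge c$. Let $v^*=\inf\{v:p(v)<\infty\}$. We may assume that $v^*<\hv$, since otherwise the probability of sale is zero. Take $v^*<a<b<\hv$. For $w\ge a$, the shock threshold $H_w(p(w))$ lies in the compact interval $[H_{\hv}(c),H_{\lv}(p(a))]\subset(0,1)$. So Lemma~\ref{l:slack} applies to all $w\ge a$, with a common $\kappa$.

Take a Lipschitz rule on $[a,b]$ satisfying \eqref{e:approx}, and multiply it by a Lipschitz function $\chi\colon T\to[0,1]$ that vanishes outside $(a,b)$. The result is a Lipschitz rule $y$ on $T$. For small $\alpha>0$, the contracts
\[
(1-\alpha)(x_w,\pi_w)+\alpha(y_w,\pi^y_w),\qquad w\in T,
\]
form an observable mechanism. Deviations to $w\ge a$ are unprofitable by Lemma~\ref{l:slack} and \eqref{e:lip}. Deviations to $w<a$ are unprofitable because $(y_w,\pi^y_w)=(0,0)$ and $Y\ge0$. Since the original mechanism earns $\Ro$, it follows that
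\[
\Ro\ge\int J(v,y_v)\de F\ge\int\chi J^*\de F-\xi.
\]
Letting $\xi\downarrow0$, $a\downarrow v^*$, $b\uparrow\hv$, and $\chi\uparrow1$ on $(v^*,\hv)$ gives
\[
\int_{v^*}^{\hv}J(v,x_v)\de F=\Ro\ge\int_{v^*}^{\hv}J^*(v)\de F.
\]
Thus $x_v$ maximizes $J(v,\cdot)$ for almost every $v>v^*$, which proves the claim. In particular, the probability of sale $Q(c)$ is at most $\Pr(\psi\ge c)$.

Now let $c$ vary. The feasible allocations and payments do not depend on $c$. So $\Ro$ is convex and $1$-Lipschitz in $c$, with subgradient $-Q(c)$. The function $R^*=\E[(\psi-c)_+]$ is also $1$-Lipschitz, with derivative $-\Pr(\psi\ge c)$ almost everywhere. Hence $R^*-\Ro$ is weakly decreasing in $c$. Selling to every type at the upfront price $\mu(\lv)$ earns $\E[\psi-c]$, by \eqref{e:env}. Since $\psi$ is integrable,
\[
0\le R^*-\Ro\le\E[(c-\psi)_+]\to0\qquad\text{as }c\to-\infty.
\]
Therefore $\Ro=R^*$ at every cost.

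So for each $c$ there is a function $q$, weakly increasing in both arguments, that equals $1$ almost everywhere on $\{\psi>c\}$ and $0$ almost everywhere on $\{\psi<c\}$. Suppose that $\psi$ is not weakly increasing. By continuity, there are $v<v'$, $V<V'$, and $c$ with $\psi(v,V)>c>\psi(v',V')$. These inequalities persist on neighborhoods of the two points, which contradicts the monotonicity of $q$.

\end{document}
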